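# A Short Proof of the Network Regret Bound for Decentralized Coin-Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the network regret bound of Ortega and Jafarkhani for decentralized parameter-free online learning. One convex function, averaged over the agents, telescopes and bounds the local regret, with no wealth process or auxiliary centralized learner. The fact that a betting potential can at most double in a round then controls the disagreement, with no derivative estimates. Under the original linear gossip schedules, the shorter argument also improves the disagreement bound from $\mathcal O(\sqrt{NT})$ to a constant, for $N$ agents and $T$ rounds.

## I. Introduction

In decentralized online learning, $N$ agents make decisions from separate data streams and communicate over a graph. In round $t$, Agent $n$ picks a point $x_{n,t}$ in a real Hilbert space $\mathcal H$ and then faces a convex, 1-Lipschitz loss $l_{n,t}$. Write $\mathbb E_n$ for the average $\frac1N\sum_{n=1}^N$. The **network regret** against $u\in\mathcal H$ evaluates every decision on every loss:

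$$R_T^{\rm net}(u):=\sum_{t=1}^T\mathbb E_m\mathbb E_n\big[l_{n,t}(x_{m,t})-l_{n,t}(u)\big].$$

It is the sum of the **average local regret** and the **disagreement**,

$$R_T^{\rm local}(u):=\sum_{t=1}^T\mathbb E_n\big[l_{n,t}(x_{n,t})-l_{n,t}(u)\big],\qquad D_T:=\sum_{t=1}^T\mathbb E_m\mathbb E_n\big[l_{n,t}(x_{m,t})-l_{n,t}(x_{n,t})\big].$$

*Parameter-free learning.* A single learner can attain regret of order $\|u\|\sqrt T$, up to logarithms, without knowing $\|u\|$ or $T$ [2], [3]. Orabona and Pál [2] derive such methods from **coin-betting potentials**. Ortega and Jafarkhani [1] add gossip to obtain the DECO algorithms. Their main theorem bounds the network regret of DECO-ii, and they deduce sublinear regret when the number of gossip steps per round grows linearly.

*Existing proofs.* The analysis in [1] lower-bounds each agent's wealth by induction, passes to the mean state, and applies reward-regret duality. It defers the Hilbert-space step to [2]. It then treats the exponential and Krichevsky–Trofimov (KT) potentials separately. Each betting function is differentiated, using the digamma function for KT, and a schedule inequality is checked for each.

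The only other proof we know is in the sequel [4], which also allows compressed messages. It compares the agents with a virtual learner at the mean state, and again uses Lipschitz and schedule estimates specific to each potential. Both proofs pay $\mathcal O(\sqrt{NT})$ for decentralization.

*Contributions.* We keep the algorithm of [1] and shorten its analysis.

- We replace the wealth induction, the mean state and the duality step by one telescoping sum.
- We replace the derivative computations and the schedule inequalities by one doubling argument that covers both potentials.
- As by-products, the factor $2\sqrt N$ in the main theorem becomes $\sqrt2$, and linear schedules give bounded disagreement.

Several ingredients are not ours. The split into local regret and disagreement, and the use of Jensen's inequality across a gossip step, come from [1]. Telescoping a potential is standard for one learner [3, Sec. 3], as is mean-square contraction for gossip [5]. The one-round inequality in Lemma 2(a) goes back to [2], [3]. Its hypothesis, convexity in the squared norm, is noted in [3] and adopted as a definition in [4]. Writing potentials as mixtures is classical [6]; see also [7]. We prove what we use from these works.

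Section II recalls the algorithm and summarizes the results. Section III introduces potentials and gossip. Section IV contains the analysis, and Section V concludes.

## II. The algorithm and its guarantees

### A. High-level idea: telescoping and doubling

An agent's regret in one round is paid for by the drop in a convex function of its state. Gossip can only lower the network average of a convex function, so these drops telescope.

Disagreement is a race between two geometric rates. The bet in round $t$ amplifies differences between states by at most a constant times $2^t$. Meanwhile, $ct$ gossip steps shrink those differences by about $\rho^{ct}$, where $\rho$ is the mixing rate. The total is finite when $2\rho^c<1$.

### B. Algorithm description

Let $W$ be a nonnegative doubly stochastic matrix, and let $q(t)$ be the number of gossip steps in round $t$. The betting fraction $\beta_t$ and the betting function $h_t$ are built from potentials $F_t$ in Section III-A.

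Every agent starts from $G_{n,0}=0$. After playing $x_{n,t}$, it receives a subgradient $g_{n,t}\in\partial l_{n,t}(x_{n,t})$ and sets

$$\hat G_{n,t}=G_{n,t-1}-g_{n,t},\qquad G_{n,t}=\sum_{m=1}^N(W^{q(t)})_{nm}\hat G_{m,t}.\tag{1}$$

Since $\|g_{n,t}\|\le1$, both vectors lie in the ball $B_t=\{G:\|G\|\le t\}$. The two variants differ in the decision.

- **DECO-i** plays $x_{n,t}=w_{n,t-1}\beta_t(G_{n,t-1})$. The wealth starts at $w_{n,0}=F_0(0)$, is updated to $\hat w_{n,t}=w_{n,t-1}-\langle g_{n,t},x_{n,t}\rangle$, and is gossiped as in (1).
- **DECO-ii** plays $x_{n,t}=h_t(G_{n,t-1})$.

### C. Summary of main results

*1) Local regret.* Theorem 1 is the topology-independent bound of [1, Theorem 1], for both variants.

*2) Network regret.* Theorem 2 is the main theorem [1, Theorem 2], for all excellent potentials and all schedules, with a smaller constant. The printed statement needs two corrections, which Remark 2 shows to be unavoidable.

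*3) Linear schedules.* Theorem 3 and Corollary 1 contain [1, Theorems 3 and 4], with bounded disagreement and a weaker condition on the schedule.

## III. Preliminaries for the analysis

### A. Coin-betting potentials

We need only two properties of a potential.

**Definition 1 (Potentials with a margin).** Let $\delta\ge0$. Even functions $F_t:[-t-\delta,t+\delta]\to(0,\infty)$, $t\ge0$, are **potentials with margin $\delta$** if

- (a) $s\mapsto F_t(\sqrt s)$ is convex and nondecreasing;
- (b) $F_t(x+1)+F_t(x-1)\le2F_{t-1}(x)$ for $t\ge1$ and $|x|\le t-1+\delta$.

The margin is $0$ unless stated otherwise. As in [1], set

$$\beta_t(x)=\frac{F_t(x+1)-F_t(x-1)}{F_t(x+1)+F_t(x-1)},\qquad h_t(x)=\beta_t(x)F_{t-1}(x).$$

Both functions are odd, and $|\beta_t|<1$. Let $L_t$ be the Lipschitz constant of $h_t$ on $[-(t-1),t-1]$. Multiplying (b) by $(1\pm\beta_t(x))/2$ gives

$$F_t(x\pm1)\le F_{t-1}(x)\pm h_t(x).\tag{2}$$

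Definition 1 includes all the *excellent* potentials of [1], [2], whose initial endowment is $F_0(0)$. Those are even, increasing for $x\ge0$, and satisfy $xF_t''(x)\ge F_t'(x)$ there. This gives (a), because the second derivative of $F_t(\sqrt s)$ at $s=x^2>0$ is $(xF_t''(x)-F_t'(x))/(4x^3)$. They also satisfy

$$F_t(x+z)\le(1+z\beta_t(x))F_{t-1}(x)\qquad(|x|\le t-1,\ |z|\le1),\tag{3}$$

and adding the cases $z=\pm1$ gives (b).

For a unit vector $v$ and $r\ge0$, put $F_t(rv)=F_t(r)$, $\beta_t(rv)=\beta_t(r)v$ and $h_t(rv)=h_t(r)v$. By (a), $F_t$ is convex on $B_t$. As in [4], we use the restricted conjugate

$$F_T^*(u)=\sup_{G\in B_T}\{\langle u,G\rangle-F_T(G)\},$$

which is at most the Fenchel conjugate used in [1].

### B. Gossip averaging

Let $J=\frac1N\mathbf 1\mathbf 1^\top$, and give $\mathcal H^N$ the norm $|y|=(\mathbb E_n\|y_n\|^2)^{1/2}$. A matrix has the same operator norm on $\mathcal H^N$ as on Euclidean $\mathbb R^N$, as one sees in an orthonormal basis of $\mathcal H$. The standard deviation $\sigma(y)=|(I-J)y|$ is a seminorm, and

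$$\sigma(y)\le|y|,\qquad \mathbb E_m\mathbb E_n\|y_m-y_n\|^2=2\sigma(y)^2.\tag{4}$$

**Lemma 1 (Averaging).** *Let $P$ be doubly stochastic and $y\in\mathcal H^N$.*

- *(a) If $\Phi$ is convex on a convex set containing all $y_n$, then $\mathbb E_n\Phi((Py)_n)\le\mathbb E_n\Phi(y_n)$.*
- *(b) $\sigma(Py)\le\|P-J\|\,\sigma(y)$, and $\|P-J\|\le1$.*

*Proof.* For (a), apply Jensen's inequality to each row and use that the columns sum to one. The first claim in (b) follows from $(I-J)P=(P-J)(I-J)$. For the second, (a) with $\Phi=\|\cdot\|^2$ gives $\|P\|\le1$, and $P-J=P(I-J)$. ∎

We write $\gamma_t=\|W^{q(t)}-J\|\le1$, and $\rho$ for the spectral radius of $W-J$. Note that $W^k-J=(W-J)^k$ for $k\ge1$. Hence $\gamma_t\le\rho^{q(t)}$ whenever $\|W-J\|=\rho$, which holds for every symmetric $W$.

## IV. Analysis

### A. One round of betting

To pass from scalars to vectors, we replace the angle between two vectors by a biased coin.

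**Lemma 2 (From scalars to vectors).** *For $G,G'\in B_{t-1}$ and $\|g\|\le1$,*

- *(a) $F_t(G-g)\le F_{t-1}(G)-\langle g,h_t(G)\rangle$;*
- *(b) $\|h_t(G)-h_t(G')\|\le L_t\|G-G'\|$.*

*Proof.* Write $G=rv$ with $r\ge0$ and $\|v\|=1$. Given $\|v'\|\le1$, let $\xi\in\{-1,1\}$ be random with mean $\langle v,v'\rangle$. Expanding the squares shows that, for all real $a,b$,

$$\|av-bv'\|^2\le\mathbb E(a-b\xi)^2,\quad\text{with equality if }\|v'\|=1.\tag{5}$$

For (a), take $v'=g$. By (5), Definition 1(a) and Jensen's inequality, followed by (2),

$$F_t(G-g)\le\mathbb EF_t(r-\xi)\le F_{t-1}(r)-h_t(r)\langle v,g\rangle.$$

For (b), write $G'=r'v'$ with $r'\ge0$ and $\|v'\|=1$. Since $h_t$ is odd, two uses of (5) give

$$\|h_t(G)-h_t(G')\|^2=\mathbb E\big(h_t(r)-h_t(r'\xi)\big)^2\le L_t^2\,\mathbb E(r-r'\xi)^2=L_t^2\|G-G'\|^2.\qquad∎$$

### B. Regret analysis

**Theorem 1 (Local regret).** *For any potentials, any doubly stochastic $W$, any schedule and any $u\in\mathcal H$, both variants satisfy*

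$$R_T^{\rm local}(u)\le F_T^*(u)+F_0(0).$$

*Proof for DECO-ii.* The function $\Phi_t(G)=F_t(G)-\langle u,G\rangle$ is convex. The subgradient inequality and Lemma 2(a) give

$$l_{n,t}(x_{n,t})-l_{n,t}(u)\le\langle g_{n,t},x_{n,t}-u\rangle\le\Phi_{t-1}(G_{n,t-1})-\Phi_t(\hat G_{n,t}).$$

By Lemma 1(a), $\mathbb E_n\Phi_t(\hat G_{n,t})\ge\mathbb E_n\Phi_t(G_{n,t})$. Averaging over $n$ and summing over $t$, we obtain

$$R_T^{\rm local}(u)\le\Phi_0(0)-\mathbb E_n\Phi_T(G_{n,T})\le F_0(0)+F_T^*(u).\qquad∎$$

*Proof for DECO-i (not needed later).* Lemma 2(a) reads $0<F_t(G-g)\le(1-\langle g,\beta_t(G)\rangle)F_{t-1}(G)$. So the local update preserves the inequality "wealth $\ge$ potential", and gossip preserves it by convexity. Thus $w_{n,T}\ge F_T(G_{n,T})$. The quantity $\mathbb E_n[w_{n,t}-\langle u,G_{n,t}\rangle]$ starts at $F_0(0)$, drops by exactly $\mathbb E_n\langle g_{n,t},x_{n,t}-u\rangle$ in round $t$, and ends at or above $-F_T^*(u)$. ∎

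**Remark 1.** Only the convexity of $F_t$ and Lemma 2(a) were used. For $\mathcal H=\mathbb R$, the latter is (3). The scalar case therefore also covers the log-convex potentials of [1] that are not excellent.

**Theorem 2 (Network regret).** *In the setting of Theorem 1, DECO-ii satisfies*

$$R_T^{\rm net}(u)=R_T^{\rm local}(u)+D_T\le F_T^*(u)+F_0(0)+D_T,$$

*where*

$$D_T\le\sqrt2\sum_{t=2}^TL_t\sum_{s=1}^{t-1}\gamma_s\gamma_{s+1}\cdots\gamma_{t-1}.\tag{6}$$

*In particular, if $\|W-J\|=\rho$ and $Q(s,t)=q(s)+\dots+q(t)$, then*

$$D_T\le\sqrt2\sum_{t=2}^TL_t\sum_{s=1}^{t-1}\rho^{Q(s,t-1)}.\tag{7}$$

*Proof.* By Theorem 1, only (6) needs proof. Let $\sigma_t=\sigma(G_{1,t},\dots,G_{N,t})$. By the Lipschitz property of the losses, Lemma 2(b), Cauchy–Schwarz and (4), round $t$ contributes to $D_T$ at most

$$\mathbb E_m\mathbb E_n\|x_{m,t}-x_{n,t}\|\le L_t\,\mathbb E_m\mathbb E_n\|G_{m,t-1}-G_{n,t-1}\|\le\sqrt2\,L_t\sigma_{t-1}.$$

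By (1), (4) and Lemma 1(b), $\sigma_t\le\gamma_t(\sigma_{t-1}+1)$. Unrolling from $\sigma_0=0$ gives (6). ∎

**Remark 2 (The printed statement).** The bound in [1, Theorem 2], typeset there as an equality, has $2\sqrt N$ in place of $\sqrt2$. It differs from (7) in two further ways. It has $Q(s,t)$ where its own proof yields $Q(s,t-1)$. It also omits the condition $\|W-J\|=\rho$, which its gossip lemma requires.

Neither change can be avoided. Take $\mathcal H=\mathbb R$, the KT potential below, $T=2$ and $q(1)=1$. Let $l_{1,1}(x)=-x$, and let the other first-round losses vanish. Then $x_{n,2}=h_2(W_{n1})$, where $h_2(x)=xF_1(x)/2$ is strictly increasing. Choose $l_{n,2}(x)=|x-x_{n,2}|$. If the first column of $W$ is not constant, then $D_2$ is positive and independent of $q(2)$. However:

- For $W=(I+J)/2$ with $N\ge2$, the printed bound tends to $0$ as $q(2)\to\infty$.
- For $N=3$ and $W=J+\frac16(1,-1,0)^\top(1,1,-2)$, we have $(W-J)^2=0$. Thus $\rho=0$, and the bound vanishes with either index.

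We now turn to linear schedules. A margin of half a step lets us bound $L_t$ from Definition 1, without a formula for $F_t$.

**Theorem 3 (Doubling and bounded disagreement).** *Suppose that the potentials have margin $\frac12$ and that each $\beta_t$ is 1-Lipschitz. Let $M=F_0(\frac12)$ and $q(t)=\lceil ct\rceil$, where $c>0$ and $\lambda:=2\rho^c<1$. Then DECO-ii satisfies $D_T\le CM$ for all $T$, where $C$ depends only on $W$ and $c$. If $\|W-J\|=\rho$, one may take $C=2\sqrt2\,\lambda/(1-\lambda)^2$.*

*Proof.* Definition 1(b) gives $F_k(k+\frac12)\le2F_{k-1}(k-\frac12)$, and hence $F_k(k+\frac12)\le2^kM$.

On $[-k,k]$, the even convex function $F_k$ is at most $F_k(k)$. Its Lipschitz constant there is at most the slope of its chord from $k$ to $k+\frac12$. Since $\beta_{k+1}$ is 1-Lipschitz and bounded by one, the product $h_{k+1}=\beta_{k+1}F_k$ has

$$L_{k+1}\le F_k(k)+2\big(F_k(k+\tfrac12)-F_k(k)\big)\le2^{k+1}M.$$

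Keeping only the last factor of each product in (6), we obtain

$$D_T\le2\sqrt2\,M\sum_{k\ge1}k\,2^k\gamma_k.$$

If $\|W-J\|=\rho$, then $2^k\gamma_k\le\lambda^k$, and the series is at most $\lambda/(1-\lambda)^2$. For general $W$, the spectral radius formula $\|(W-J)^j\|^{1/j}\to\rho$ gives $(k2^k\gamma_k)^{1/k}\to\lambda<1$, so the series still converges. ∎

### C. The exponential and KT potentials

The two potentials of [1] are

$$F_t^{\exp}(x)=\frac{\epsilon}{\sqrt t}\,e^{x^2/(2t)}\quad(t\ge1),\qquad F_t^{\rm KT}(x)=\frac{\epsilon\,2^t}{\pi\,t!}\,\Gamma\Big(\frac{t+1+x}2\Big)\Gamma\Big(\frac{t+1-x}2\Big)\quad(t\ge0),$$

where $\epsilon>0$. We have $F_0^{\rm KT}(0)=\epsilon$. As observed in [4], the exponential potential cannot start from $\epsilon$, since (3) would fail at $t=1$. We set $F_0^{\exp}(x)=\frac12\big(F_1^{\exp}(x+1)+F_1^{\exp}(x-1)\big)$, so that $F_0^{\exp}(0)=\sqrt e\,\epsilon$. This does not change DECO-ii, whose first decision is always $0$.

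It remains to check the hypotheses and to bound $F_T^*$. In [1], the corresponding facts are imported from [2]. We prove them to keep the argument self-contained.

**Corollary 1 (Sublinear network regret).** *Run DECO-ii with either potential and $q(t)=\lceil ct\rceil$, where $c>0$ and $\rho^c<\frac12$. There is a constant $C'$, depending only on $W$ and $c$, such that for all $T\ge1$ and $u\in\mathcal H$ we have $D_T\le C'\epsilon$ and*

$$R_T^{\rm net}(u)\le\|u\|\sqrt{T\ln\Big(1+\frac{9T^2\|u\|^2}{\epsilon^2}\Big)}+F_0(0)+C'\epsilon.$$

*If $\|W-J\|=\rho$ and $\rho^c\le\frac14$, one may take $C'=12$.*

*Proof.* For $|x|<t+1$, both potentials have the form

$$F_t(x)=\epsilon\int_{\mathbb R}\cosh(\theta x)\,\mu_t(\theta)\,d\theta,\qquad \mu_t^{\exp}=\frac{e^{-t\theta^2/2}}{\sqrt{2\pi}},\qquad\mu_t^{\rm KT}=\frac{(\cosh\theta)^{-t-1}}{\pi},\tag{8}$$

except that $\mu_0^{\exp}=\mu_1^{\exp}\cosh\theta$. The first case is the Gaussian integral. In the second, substitute $p=e^\theta/(2\cosh\theta)$, so that $dp=2p(1-p)\,d\theta$. This turns $\int e^{\theta x}(\cosh\theta)^{-t-1}d\theta$ into $2^t$ times Euler's Beta integral with parameters $(t+1\pm x)/2$.

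*Disagreement.* Definition 1(a) holds because $\cosh(\theta\sqrt s)$ is a power series in $s$ with nonnegative coefficients. Definition 1(b) follows from

$$\cosh(\theta(x+1))+\cosh(\theta(x-1))=2\cosh\theta\,\cosh(\theta x)\quad\text{and}\quad\mu_t\cosh\theta\le\mu_{t-1},$$

where the exponential case uses $\cosh\theta\le e^{\theta^2/2}$. So both potentials have margin $\frac12$.

The ratio $F_t(x+1)/F_t(x-1)$ equals $e^{2x/t}$ or $(t+x)/(t-x)$, respectively. Hence $\beta_t(x)$ is $\tanh(x/t)$ or $x/t$, and is 1-Lipschitz. Theorem 3 applies, with $M=\frac\epsilon2(e^{9/8}+e^{1/8})<2.11\,\epsilon$ or $M=\sqrt2\,\epsilon$. If $\|W-J\|=\rho$ and $\rho^c\le\frac14$, it gives $D_T\le4\sqrt2\,M<12\epsilon$.

*Conjugate.* For $0\le r\le T$, using $\cosh\theta\le e^{\theta^2/2}$ in (8) yields

$$F_T^{\rm KT}(r)\ge\epsilon\sqrt{\frac{2}{\pi(T+1)}}\;e^{r^2/(2T+2)}\ge\frac{\epsilon}{\sqrt{e\pi T}}\;e^{r^2/(2T)}.$$

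Thus both potentials are at least $Ae^{r^2/(2T)}$ on $[0,T]$, with $A=\epsilon/(3\sqrt T)$. Let $r\ge0$ maximize $r\|u\|-Ae^{r^2/(2T)}$, and put $y=r^2/T$. Stationarity gives $T\|u\|^2/A^2=ye^y\ge e^y-1$. Therefore

$$F_T^*(u)\le r\|u\|\le\|u\|\sqrt{T\ln\big(1+T\|u\|^2/A^2\big)},$$

and Theorem 2 finishes the proof. ∎

**Remark 3.** Theorems 3 and 4 of [1] assume $c\ge-3/(2\ln\rho)$ and $c\ge-2\ln2/\ln\rho$, respectively. These conditions say $\rho^c\le e^{-3/2}$ and $\rho^c\le\frac14$. Corollary 1 therefore contains both theorems, even for nonsymmetric $W$. For symmetric $W$, those schedules keep the disagreement below $12\epsilon$ for every $N$ and $T$.

## V. Conclusion

The network regret bound for DECO-ii follows from one telescoping sum and a recursion for the standard deviation of the states. Its sublinear form follows from the doubling bound on potentials, which treats the exponential and KT cases together and shows that the disagreement stays bounded. Our argument does not address compressed communication [4], nor the question raised in [1] of whether a constant number of gossip steps per round suffices.
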